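# Limits of exact oracles for consecutive ones patchings

Claude

*Autonomous unpublished manuscript*

**Abstract** Pfetsch, Rinaldi, and Ventura generate local cuts for the consecutive ones patching problem with two optimization oracles. For an $m\times n$ matrix, these take time $O(mn\,n!)$ for arbitrary costs and $O(mn\,2^n)$ for nonnegative costs. We show that neither exponent can be lowered by a constant factor, for optimization or for separation, unless Max-SAT with polynomially many clauses of unbounded width can be solved exponentially faster than by enumeration. The main tool is unconditional: every sum of functions of the positions of boundedly many items is a consecutive ones objective with polynomially many rows and only two extra columns. We also encode $N$ Boolean variables into $n$ columns with $n!\le n^7 2^N$. Smaller savings are possible: with polynomially many rows and polynomially bounded integer costs, the problem can be solved in time $O(n!/2^{n^{1-\delta}})$ for every fixed $\delta>0$.

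**Keywords** Consecutive ones property · Local cuts · Exact algorithms · Conditional lower bounds

**Mathematics Subject Classification** Primary 90C60; Secondary 90C57 · 68Q17

## 1 Introduction

A 0/1-matrix has the *consecutive ones property* (is *C1P*) if, for some order of its columns, the ones of every row form an interval. Booth and Lueker [2] recognize such matrices in linear time. Given $M\in\{0,1\}^{m\times n}$ and costs $C$, the *Weighted C1P Patching Problem* (WC1PP) asks for a C1P matrix $X\ge M$ that minimizes $\langle C,X\rangle$. The case $M=0$ is the *Weighted C1P Problem* (WC1P), studied by Oswald and Reinelt [11]. The case in which all costs equal 1 is the *Minimum Length C1P Patching Problem* (MLC1PP).

Pfetsch, Rinaldi, and Ventura [12] solve WC1PP by branch-and-cut. Their most effective cutting planes are local cuts, obtained by optimizing over submatrices with few columns and all rows. They use two oracles [12, Sect. 4.3.5]:

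- For the convex hull $P^+(M)$ of the patchings, they enumerate all column orders in time $O(mn\,n!)$.
- For the dominant $D^+(M)=P^+(M)+\mathbb R_+^{m\times n}$, they adapt a dynamic program of de la Banda and Stuckey [4], which takes time $O(mn\,2^n)$.

These running times limit the number of columns that a local cut can involve. We ask how far they can be improved.

The closest earlier lower bounds concern other problems. Kim and Gonçalves [9] excluded time $2^{o(n\log n)}$ for ordering constraints of arity four under the Exponential Time Hypothesis (ETH). Their reduction loses a constant factor in the exponent, so it does not distinguish $n!$ from $\sqrt{n!}$. Cygan et al. [3] showed that the base 2 is optimal for set splitting under the strong ETH.

Both hypotheses were refuted in 2026, see [10]. Moreover, Max-$k$-SAT on $N$ variables can now be solved in time $2^{(1-\delta_k)N}$, up to polynomial factors, for each fixed clause width $k$ [1,6]. We therefore reduce from Max-SAT with clauses of *unbounded* width. To our knowledge, the following hypothesis remains open. It is implied by the same statement for CNF-SAT.

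**Hypothesis (H)** *There is no $\varepsilon>0$ such that, for every $c$, Max-SAT with $N$ variables and at most $N^c$ clauses can be solved in time $O(2^{(1-\varepsilon)N})$.*

### 1.1 Results

Let $L$ denote the encoding length of the input. We prove the following.

1. WC1P expresses every bounded-degree objective on permutations with two extra columns (Theorem 3). For example, quadratic assignment with $\nu$ facilities reduces in polynomial time to WC1P with $\nu+2$ columns.
2. Under (H), for no $\varepsilon>0$ can WC1P be solved in time $(n!)^{1-\varepsilon}\operatorname{poly}(L)$, even with polynomially many rows and polynomially bounded costs. Nor can MLC1PP be solved in time $2^{(1-\varepsilon)n}\operatorname{poly}(L)$. The same bounds hold for separation over $P^+(M)$ and $D^+(M)$, respectively (Theorem 7).
3. Even an algorithm for WC1P with running time $n!\,2^{-\varepsilon n}\operatorname{poly}(L)$, for arbitrarily many rows, would solve Max-SAT with $2^{N^{0.49}}$ clauses in time $2^{N-\Omega(N/\log N)}$ (Theorem 8). We know of no such algorithm, even for CNF-SAT.
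4. With polynomially many rows, enumeration can be beaten by a superpolynomial factor. For polynomially bounded integer costs the factor is $2^{n^{1-\delta}}$, for every fixed $\delta>0$ (Corollary 1).

Only item 2 assumes (H).

### 1.2 Outline of the paper

Section 2 collects notation and known results. In Sect. 3 we show how to express functions of a permutation by cost matrices. Section 4 contains the lower bounds and Sect. 5 the faster oracle. We conclude in Sect. 6.

## 2 Basic definitions and results

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition. Logarithms are binary. Algorithms may be randomized with bounded error, but all our reductions are deterministic. A Max-SAT instance has $N$ variables and $\mu$ clauses, repetitions allowed. No clause contains a variable twice. The *width* is the largest length of a clause.

For a row vector $w$ and a column order $\pi$, let $\operatorname{val}(w,\pi)$ be the largest sum of $w$ over a possibly empty interval of $\pi$. For a matrix $W$, let $\operatorname{val}(W,\pi)$ be the sum of these values over the rows. WC1P with costs $-W$ is the problem of maximizing $\operatorname{val}(W,\pi)$ over all orders.

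We use the following results.

**Theorem 1** *For every $k\ge3$ there are $\delta_k,\sigma_k>0$ such that Max-SAT of width at most $k$ can be solved*

(1) *in time $2^{(1-\delta_k)N}\operatorname{poly}(N,\mu)$* (Alman et al. [1, Theorem 4]; see also Fischer [6]);

(2) *in time $2^{N-N^{\sigma_k}}\operatorname{poly}(L)$ with arbitrary positive integer clause weights* (Sakai et al. [13]).

**Theorem 2** (Grötschel, Lovász, and Schrijver [7, Theorem 6.4.9]) *For a well-described polyhedron, each of strong optimization and strong separation can be solved in polynomial time with an oracle for the other.*

Theorem 2 applies to $P^+(M)$ and $D^+(M)$, since their vertices and extreme rays are 0/1-vectors. The next lemma is Schuler's width reduction [14], stated for Max-SAT.

**Lemma 1** *Let $\frac12\le\alpha\le1$ and $\omega=\lceil2\log(2\mu)\rceil$. Suppose that instances with $N'\le N$ variables, at most $\mu$ clauses, and width at most $\omega$ can be solved in time $2^{\alpha N'}P$, where $P\geq1$. Then instances with $N$ variables and $\mu$ clauses can be solved in time $2^{\alpha N}P\operatorname{poly}(N,\mu)$.*

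*Proof* Truncate every clause to its first $\omega$ literals and solve the resulting instance. In addition, for each longer clause, set its first $\omega$ literals to false and recurse. An optimal assignment either loses nothing in the truncation or agrees with one of the branches, so the best value found is the optimum. At depth $j$ there are at most $\mu^j$ instances with $N-j\omega$ variables each, and $\mu^j2^{-\alpha j\omega}\le2^{-j}$. □

We also need a standard family of hash functions.

**Lemma 2** *For fixed $k$, one can list in time $\operatorname{poly}(D,B)$ a family of maps $f:[D]\to[B]$ with the following property. For a uniformly random member, the values at any $k$ points are independent, and each value has probability at most $2/B$.*

*Proof* Take a prime $p$ between $\max(D,B)$ and $2\max(D,B)$. Use all polynomials of degree less than $k$ over $\mathbb F_p$ and reduce their values modulo $B$. Each residue has probability at most $\lceil p/B\rceil/p\le2/B$. □

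## 3 Objective functions of the weighted C1P problem

In this section the columns are the *items* $1,\dots,\nu$, where $\nu\ge2$, and two further columns $o$ and $a$.

### 3.1 Basic results

An order is *anchored* if it begins with $o,a$. We identify anchored orders with permutations of the items. An integer matrix $W$ *represents* a function $\Phi$ if $\operatorname{val}(W,\pi)-\Phi(\pi)$ is the same for all anchored $\pi$. By stacking and scaling matrices, we can represent nonnegative integer combinations of represented functions.

**Lemma 3** *If $W$ represents $\Phi$, then after adding two rows the optimal orders are exactly the anchored maximizers of $\Phi$ and their reversals.*

*Proof* The row with $-1$ at $o$ and $+1$ elsewhere has value $\nu+1$ if $o$ is at an end, and at most $\nu$ otherwise. The row with $+1$ at $o$ and $a$ and $-1$ elsewhere has value 2 if $o$ and $a$ are adjacent, and 1 otherwise. Add both rows, multiplied by $1+\sum_{i,j}|W(i,j)|$, and note that $\operatorname{val}$ is invariant under reversal. □

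Fix a set $K$ of $k\ge1$ *marked* items and an integer $u_y\ge0$ for every unmarked item $y$. Let $\bar u$ be the sum of the $u_y$, and put
$$\Lambda=2^{k+1},\qquad R=\Lambda(\bar u+1).$$

Given an anchored order $\pi$, let $x_1,\dots,x_k$ be the marked items from left to right, and let $x_0=a$. Let $g(x_j)$ be the sum of $u_y$ over the unmarked items between $x_j$ and $x_{j+1}$, or after $x_k$ if $j=k$. We call $(x_1,\dots,x_k;g)$ the *profile* of $\pi$. For $w\in\mathbb Z^{K\cup\{a\}}$ define
$$F_w(\pi)=\max\Big\{0,\ \max_{0\le j\le k}\ \sum_{i=0}^{j}\big(w(x_i)+\Lambda g(x_i)\big)\Big\}.\tag{1}$$

**Lemma 4** *The function $F_w$ is represented by a single row.*

*Proof* Use the entries $w$ on $K\cup\{a\}$ and $\Lambda u$ on the unmarked items. Give $o$ the sum of the absolute values of all other entries. Then some best interval begins at $o$. Since $u\ge0$, it may be taken to consist of $o$ alone, to stop immediately before a marked item, or to contain all columns. □

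### 3.2 Isolating a profile

**Lemma 5** *The indicator function of any profile is a sum of $2^{k+2}$ functions $\pm F_w$ in which all entries of $w$ lie in $[-R,R]$.*

*Proof* Let $(y_1,\dots,y_k;h)$ be the given profile. For $S\subseteq K$, let $\iota(S)$ be the largest $j\in\{0,\dots,k\}$ with $\{y_1,\dots,y_j\}\subseteq S$. For $s=(s_0,\dots,s_k)\in\{\pm1\}^{k+1}$ put
$$\ell_s(S)=s_k+\sum_{j:\,y_j\notin S}s_{j-1}2^{k+1-j}.$$
This is the usual way of writing a decision list as a threshold function. The largest term outweighs all the others. Hence $\ell_s(S)$ has the sign $s_{\iota(S)}$, and $0<|\ell_s(S)|<\Lambda$. Define
$$w_s(a)=-\Lambda h(a)+\ell_s(\varnothing),\qquad w_s(y_j)=-\Lambda h(y_j)-s_{j-1}2^{k+1-j}.$$
Let $w'_s$ arise from $w_s$ by adding 1 to the entry of $a$. All these entries lie in $[-R,R]$.

Consider an order $\pi$ with profile $(x_1,\dots,x_k;g)$. Put $S_j=\{x_1,\dots,x_j\}$ and $D_j=\sum_{i=0}^j(g(x_i)-h(x_i))$. For $w_s$, the $j$th sum in (1) equals $\Lambda D_j+\ell_s(S_j)$. Every integer $Z$ satisfies $\max(0,Z+1)-\max(0,Z)=\mathbf 1[Z\ge0]$, so
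$$1+F_{w_s}(\pi)-F_{w'_s}(\pi)=\prod_{j=0}^k\mathbf 1[\Lambda D_j+\ell_s(S_j)<0].\tag{2}$$

Multiply (2) by $\prod_{j=0}^k(-s_j)$ and sum over all $s$. The constant on the left cancels. On the right, factor $j$ is independent of $s$ if $D_j\neq0$, and it equals $\mathbf 1[s_{\iota(S_j)}=-1]$ if $D_j=0$.

The sum therefore vanishes unless the $k+1$ factors involve all $k+1$ coordinates of $s$. This requires that all $D_j$ are zero and that the numbers $\iota(S_j)$ are distinct. Since $\iota(S_j)\le j$, it follows that $\iota(S_j)=j$ for all $j$, and so the two profiles agree. If they agree, only $s=(-1,\dots,-1)$ contributes, and the sum is 1. □

### 3.3 Removing negative coefficients

A row cannot be used a negative number of times. We will therefore add a large multiple of
$$G=\sum_{w\in\Omega}F_w,\qquad\text{where }\Omega=\{-H,\dots,R\}^{K\cup\{a\}}\text{ and }H=2(k+1)R.$$
The asymmetry of the box $\Omega$ makes $G$ simple enough to be cancelled afterwards.

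**Lemma 6** *There is a polynomial $Q$ of degree at most $k+2$ such that $G(\pi)=Q(g(x_0),\dots,g(x_k))$ for every anchored $\pi$.*

*Proof* Put $d_j=\Lambda g(x_j)\in[0,R]$, and define
$$Y_{k+1}=0,\qquad Y_j=\max\{0,\ w(x_j)+d_j+Y_{j+1}\}.$$
Then $F_w=Y_0$. For $w\in\Omega$ we have $0\le Y_j\le2(k+1-j)R$, and hence $0\le d_j+Y_{j+1}\le H$.

For a polynomial $\varphi$ and an integer $0\le t\le H$,
$$\sum_{z=-H}^{R}\varphi(\max\{0,z+t\})=(H-t+1)\,\varphi(0)+\sum_{r=1}^{R+t}\varphi(r).$$
The right-hand side is a polynomial in $t$. Its total degree exceeds that of $\varphi$ by at most one, also if $\varphi$ contains further variables.

Now sum $Y_0$ over $w(x_0)$, then over $w(x_1)$, and so on, using $t=d_j+Y_{j+1}$ in step $j$. This is possible because $Y_{j+1}$ does not depend on $w(x_0),\dots,w(x_j)$. After step $j$ we have a polynomial of degree at most $j+2$ in $d_0,\dots,d_j,Y_{j+1}$, whose coefficients do not depend on $\pi$. Step $k$ gives the claim. □

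**Proposition 1** *Every integer-valued function $\Phi$ of the profile can be represented.*

*Proof* By Lemma 5, $\Phi=\sum_{w\in\Omega}\lambda_wF_w$ with integers $\lambda_w$. Let $\lambda=\max_w|\lambda_w|$. All coefficients of
$$\Phi+\lambda G=\sum_{w\in\Omega}(\lambda_w+\lambda)F_w$$
are nonnegative, so this function is represented by Lemma 4.

If $u=0$, then $G$ is constant by Lemma 6, and we are done. Thus every integer-valued function of the relative order of a set of items can be represented.

For general $u$, it remains to represent $-\lambda G$. For a set $Y$ of unmarked items, let $\pi^Y$ arise from $\pi$ by moving all other unmarked items directly behind $a$. Put
$$G_Y(\pi)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}\,G(\pi^{Y'}).$$
By Möbius inversion, $G=\sum_YG_Y$.

For fixed $\pi$, the numbers $g(x_j)$ of $\pi^{Y'}$ are affine functions of the incidence vector of $Y'$. By Lemma 6, $G(\pi^{Y'})$ has degree at most $k+2$ in this vector. Hence $G_Y=0$ for $|Y|>k+2$.

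Each remaining $G_Y$ is an integer-valued function of the relative order of $K\cup Y$. The case $u=0$, with marked set $K\cup Y$, represents $-\lambda G_Y$. □

### 3.4 The representation theorem

The *digit* of item $x$ in $\pi$ is the number of items $y<x$ that precede $x$. The digits form the Lehmer code, a bijection from the permutations to $\prod_{x=1}^\nu\{0,\dots,x-1\}$.

A function $\Phi$ is *$k$-local* if it is given as a sum of integer-valued terms, each tabulated as a function of the positions and digits of at most $k$ items. Let $\|\Phi\|$ be the sum of the largest absolute values of the terms.

**Theorem 3** *Every $k$-local function $\Phi$ on the permutations of $[\nu]$ is represented by a matrix with $\nu+2$ columns, $\nu^{O(k^2)}$ rows, and entries of absolute value at most $\nu^{O(k^2)}\|\Phi\|$. The matrix can be computed in time polynomial in $\nu^{k^2}$ and the size of the tables.*

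*Proof* We may assume $k\le\nu$. Discard constant terms and merge terms that refer to the same set $K$ of items. For each such set choose
$$u_y=\nu^{|\{x\in K\,:\,x<y\}|}.$$
There are fewer than $\nu$ unmarked items. The base-$\nu$ expansion of $g(x_j)$ therefore tells how many unmarked items of each weight lie in the gap after $x_j$. The weight of $y$ determines which marked items are larger than $y$. Thus the profile determines the positions and digits of all items of $K$, and Proposition 1 applies.

It remains to bound the size. There are $\nu^{O(k)}$ sets $K$. For each of them $R=\nu^{O(k)}$, so $\Omega$ and the set of candidate profiles have size $\nu^{O(k^2)}$. A candidate that no order attains contributes the zero function in Lemma 5 and does no harm. There are $\nu^{O(k)}$ corrections $G_Y$. Each has at most $2k+2$ marked items and uses $2^{O(k^2)}$ rows. Each of the two applications of Lemma 5, and the passage from $\lambda$ to $\lambda G_Y$, increases the numbers by a factor of at most $\nu^{O(k^2)}$. All of them are given by the explicit formulas above. □

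**Remark 1** The quadratic assignment objective is 2-local. By Theorem 3 and Lemma 3, an algorithm for WC1P with running time $T(n)\operatorname{poly}(L)$ solves quadratic assignment with $\nu$ facilities in time $T(\nu+2)\operatorname{poly}(L)$.

## 4 Lower bounds for the oracles

Each reduction below produces one instance, in time polynomial in the input size and the stated size bounds. Its optimal value determines the Max-SAT optimum.

### 4.1 A lossless encoding

We first convert digits into bits. Splitting blocks and joining parts of neighboring blocks is an idea of Dodis, Pătraşcu, and Thorup [5], used here with growing bases.

**Lemma 7** *For every $N\ge1$ there are $n=\nu+2$ with $2^N\le n!\le n^72^N$ and a polynomial-time computable surjection from the permutations of $[\nu]$ onto $\{0,1\}^N$, each bit of which depends on at most four digits.*

*Proof* Read the digits of the items $2t-1$ and $2t$ as one number $z_t\in\{0,\dots,A_t-1\}$, where $A_t=2t(2t-1)$. Starting with $q_0=1$, define
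$$e_t=\lceil\log(tq_{t-1})\rceil,\qquad p_t=\lceil2^{e_t}/q_{t-1}\rceil,\qquad q_t=\lfloor A_t/p_t\rfloor.$$
Then $t\le p_t\le2t$ and $t\le q_t\le4t$. Let $T$ be minimal with $e_1+\dots+e_T\ge N$, and put $\nu=2T$.

Set $\alpha_t=z_t\bmod p_t$, $\beta_t=\lfloor z_t/p_t\rfloor\bmod q_t$, and $\beta_0=0$. Since $p_tq_t\le A_t$, all combinations of values of the $\alpha_t$ and $\beta_t$ occur. For each $t\in[T]$, output the $e_t$ bits of
$$(\alpha_tq_{t-1}+\beta_{t-1})\bmod2^{e_t},$$
and keep the first $N$ bits. This map is onto because $p_tq_{t-1}\ge2^{e_t}$. In particular, $n!\ge 2^N$. Block $t$ depends only on $z_{t-1}$ and $z_t$.

For the upper bound, note that
$$A_t\le(1+1/t)\,p_tq_t\qquad\text{and}\qquad p_tq_{t-1}\le(1+1/t)\,2^{e_t}.$$
Multiplying over $t$ and using $2^{e_T}\le8T^2$ gives
$$\nu!\le(T+1)^2\,q_T\,2^{e_1+\dots+e_T}\le16\,T^3(T+1)^2\,2^N\le n^52^N.$$
Hence $n!\le n^72^N$. □

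**Theorem 4** *Max-SAT with $N$ variables, $\mu$ clauses, and width $\omega$ reduces to WC1P with $2^N\le n!\le n^72^N$, with $n^{O(\omega^2)}$ rows, and with integer costs of absolute value at most $\mu\,n^{O(\omega^2)}$.*

*Proof* Under the map of Lemma 7, the number of satisfied clauses is a $4\omega$-local function. Apply Theorem 3 and Lemma 3. □

### 4.2 Polynomially many rows

For logarithmic width, Theorem 4 needs quasi-polynomially many rows. A small loss in the exponent avoids this. As in [9], we store values by placing columns between separators.

**Theorem 5** *Fix $c,\varepsilon>0$. For large $N$, Max-SAT with at most $N^c$ clauses and width at most $c\log N$ reduces to WC1P with $n!\le2^{(1+\varepsilon)N}$. The number of rows and the integer costs are bounded by a polynomial in $n$.*

*Proof* Choose $\delta\in(0,1)$ with $1/(1-\delta)<1+\varepsilon$. Put $\ell=\lfloor(1-\delta)\log N\rfloor$ and $B=\lceil N^{\delta/2}\rceil$.

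*The columns.* Split the variables into $\lceil N/\ell\rceil$ groups of size $\ell$, padding the last one, and create a *data item* for each group. Create $B$ *blocks* of $2^\ell$ *cells* each, and label the cells of each block by $\{0,1\}^\ell$. Every cell has a *separator* item and a *bias* item. Together with $o$ and $a$, this gives
$$n=(1+o(1))\frac{N}{(1-\delta)\log N}$$
columns. Thus $n!\le2^{(1+\varepsilon)N}$ for large $N$.

*Assigning data items to blocks.* The items of a clause are the data items that contain its variables. Such an item is *crowded* if it shares its block with another item of the clause, and *lone* otherwise. Fix an integer $t>2c/\delta$, and assign the data items to blocks by a random map from Lemma 2 with parameter $2t$.

If a clause has at least $2t$ crowded items, then some forest with $t$ edges on its items has each edge inside a block. The probability that this happens for some clause is at most
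$$N^c(c\log N)^{2t}(2/B)^t<1.$$
By trying all maps, we find one for which every clause has fewer than $2t$ crowded items.

*Proper orders.* Fix an order of the cells, block by block. A cell extends from its separator to the next separator, or to the end. An anchored order is *proper* if the separators appear in the fixed order, every bias item lies in its own cell, and every data item lies in a cell of its block. These are polynomially many conditions of the form "$x$ precedes $y$".

In a proper order, the label of the cell of a data item assigns values to its variables. Every assignment arises in this way.

*The rows of a clause.* Let $y_1,\dots,y_r$ be the crowded items of the clause. Consider every tuple $\tau=(\tau_1,\dots,\tau_r)$ of cells, with $\tau_j$ in the block of $y_j$, that falsifies all literals belonging to crowded items. For $r=0$ there is one empty tuple. Define a number $\theta(\gamma)$ for each cell $\gamma$:

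- In the block of a lone item, $\theta(\gamma)=1$ if $\gamma$ falsifies all literals belonging to that item, and $\theta(\gamma)=0$ otherwise.
- In all other blocks, $\theta(\gamma)=\sum_{j:\tau_j=\gamma}2^j$.

The row for $\tau$ has the entry $2^j$ at $y_j$, the entry 1 at each lone item, and the entry $2^{r+1}-\theta(\gamma)$ at the bias item of $\gamma$. Each separator receives a negative entry whose absolute value exceeds the sum of all positive entries. All other entries are 0.

In a proper order, a best interval is a whole cell without its separator. The value of the row is therefore
$$2^{r+1}+\max_\gamma\big(\operatorname{load}(\gamma)-\theta(\gamma)\big),$$
where $\operatorname{load}(\gamma)$ is the sum of the entries of the data items in $\gamma$.

Within the block of a lone item, the maximum is 1 if this item satisfies the clause, and 0 otherwise. Let $E\in\{0,1\}$ indicate whether some lone item satisfies the clause.

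Let $T_\tau$ be the maximum over the remaining blocks. In these blocks the loads and the numbers $\theta$ have the same sum. Hence $T_\tau\ge0$, with equality exactly if every $y_j$ lies in $\tau_j$.

The row thus has value $2^{r+1}+\max(E,T_\tau)$, and
$$\sum_\tau\big(\max(E,T_\tau)-\max(1,T_\tau)\big)=-\mathbf 1[\text{the clause is false}].\tag{3}$$

*The correction.* The term $\max(1,T_\tau)$ depends only on the cells of $y_1,\dots,y_r$. Whether these items lie in specified cells is determined by their positions and those of at most $2r$ separators. On proper orders, the sum of $-\max(1,T_\tau)$ over all clauses and tuples therefore agrees with a $6t$-local function $\Phi$ of polynomial norm.

Subtract from $\Phi$ a penalty for every violated condition of properness. Choose the penalty larger than the combined range of $\Phi$ and the clause rows, which is polynomially bounded. Represent the resulting function by Theorem 3, add the clause rows, and apply Lemma 3. Up to reversal, the optimal orders are proper, and by (3) they minimize the number of false clauses. Since $t$ is constant and $N\le n^2$, all sizes are polynomial in $n$. □

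### 4.3 The dominant polyhedron

**Theorem 6** *Max-SAT with $N$ variables, $\mu$ clauses, and width $\omega$ reduces to MLC1PP with $N+2$ columns and at most $2\mu(N+3)^{\omega+2}$ rows.*

*Proof* Let $\varphi(S)$ be the number of false clauses when $S\subseteq[N]$ is the set of true variables. Expanding the clauses gives
$$\varphi(S)=\sum_{|T|\le\omega}\alpha_T\,\mathbf 1[T\subseteq S]$$
with integers $|\alpha_T|\le\mu$.

Use the columns $[N]\cup\{a,b\}$. A *cut* of an order is a division into a nonempty prefix and a nonempty suffix. Let $\operatorname{sp}(J)$ be the number of cuts that split the nonempty column set $J$. For the given order, the cheapest patching of a row with support $J$ costs $\operatorname{sp}(J)+1$.

The difference $\operatorname{sp}(T\cup\{a,b\})-\operatorname{sp}(T\cup\{a\})$ counts the cuts with $T\cup\{a\}$ on one side and $b$ on the other. Consequently,
$$\sum_T\alpha_T\big(\operatorname{sp}(T\cup\{a,b\})-\operatorname{sp}(T\cup\{a\})\big)=\sum_{\text{cuts between }a\text{ and }b}\varphi(S),\tag{4}$$
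where $S$ is the set of variables on the side of $a$. Since $\varphi\ge0$, the right-hand side is at least $\min\varphi$. Equality holds for the order $S,a,b,[N]\setminus S$ with an optimal $S$.

Write the left-hand side of (4) as $\sum_J\lambda_J\operatorname{sp}(J)$, so that $|\lambda_J|\le\mu$. Let $M$ contain $\lambda_J+\mu$ rows with support $J$ for every $J$ with $1\le|J|\le\omega+2$. By symmetry, the sum of $\operatorname{sp}(J)$ over all these sets is independent of the order. The patching cost thus differs from (4) by a known constant. □

### 4.4 Optimization and separation

**Theorem 7** *Assume (H), and let $\varepsilon>0$.*

(1) *For some $c$, WC1P with at most $n^c$ rows and integer costs of absolute value at most $n^c$ cannot be solved in time $O((n!)^{1-\varepsilon})$.*

(2) *MLC1PP cannot be solved in time $2^{(1-\varepsilon)n}\operatorname{poly}(L)$.*

(3) *Separation cannot be solved in time $(n!)^{1-\varepsilon}\operatorname{poly}(L)$ for $P^+(M)$, or in time $2^{(1-\varepsilon)n}\operatorname{poly}(L)$ for $D^+(M)$.*

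*Proof* We may assume $\varepsilon\le\frac12$. Consider Max-SAT with polynomially many clauses. By Lemma 1, it suffices to treat subinstances with $N'\le N$ variables and width $O(\log N)$.

(1) Suppose that such an algorithm exists for every $c$. Solve subinstances with $N'<\sqrt N$ by enumeration. The others have $\operatorname{poly}(N')$ clauses and width $O(\log N')$. Theorem 5 solves them in time $O(2^{(1-\varepsilon^2)N'})$. Lemma 1, with $P=O(2^{\sqrt N}\operatorname{poly}(N))$, gives total time $2^{(1-\varepsilon^2+o(1))N}$. This contradicts (H).

(2) By Theorem 6, such an algorithm solves the subinstances in time $2^{(1-\varepsilon)N'}N^{O(\log N)}$. Again Lemma 1 contradicts (H).

(3) WC1P is optimization over $P^+(0)$, and MLC1PP is optimization over $D^+(M)$. By Theorem 2, each needs only polynomially many separation calls for the same matrix. Now apply (1) with $\varepsilon/2$, or (2). □

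Theorem 4 also transfers much smaller savings.

**Theorem 8** *Let $\varepsilon>0$ and $0<\gamma<\frac12$. If WC1P, with no restriction on the number of rows, can be solved in time $n!\,2^{-\varepsilon n}\operatorname{poly}(L)$, then Max-SAT with at most $2^{N^\gamma}$ clauses can be solved in time $2^{N-(\varepsilon-o(1))N/\log N}$.*

*Proof* In Lemma 1 we now have $\omega=O(N^\gamma)$. Theorem 4 turns a subinstance with $N'$ variables into an instance with $2^{N'}\le n!\le n^72^{N'}$. For large $N$ this implies $n\le N$, and hence $n\ge N'/\log N$. The encoding length is $N^{O(\omega^2)}=2^{o(N/\log N)}$. Apply Lemma 1 with $\alpha=1-\varepsilon/\log N$ and $P=2^{o(N/\log N)}$. □

**Remark 2** The instances in Theorem 7(2) have quasi-polynomially many rows, and those in Theorem 8 may have more. These statements concern algorithms that, like both oracles of [12], depend polynomially on the number of rows.

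## 5 A faster oracle

We now reduce in the opposite direction. The proof combines the branching of Lemma 1 with restrictions that make decision trees shallow, in the spirit of the satisfiability algorithms of [8,13].

**Theorem 9** *Fix $c>0$ and $0<\delta<1$, and put $v=\lfloor n^{1-\delta}\rfloor$. There is a constant $k$ such that WC1PP with $m\le n^c$ and integer costs $C$ reduces, in time $n!\,2^{-v}\operatorname{poly}(L)$, to $n!\,2^{-v}\operatorname{poly}(n)$ instances of weighted Max-SAT. Each has $v$ variables, width at most $k$, polynomially many clauses, and weights at most $2U$, where $U=\sum_{i,j}|C(i,j)|$.*

*Proof* We may assume that $n$ is large. Let $h=\lfloor n/2\rfloor$. A *frame* is an order in which the columns in positions $2i-1$ and $2i$ are increasing for every $i\in[h]$. There are $n!/2^h$ frames. Every order arises from one frame and one vector $z\in\{0,1\}^h$ that says which pairs are swapped. Fix a frame, and let $z^\star$ be optimal for it.

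*Decision trees.* The set of columns in an interval of positions depends on at most two variables of $z$. An *option* for a row is a possibly empty interval, together with values for these variables, such that its columns cover the ones of $M$ in that row. The cost of the row at $z$ is the cost of the cheapest option consistent with $z$. The full interval is always an option.

Sort the options by cost. For a row and a partial assignment $\rho$, define a decision tree as follows. Take the first option not contradicted by $\rho$ or by the answers so far. If all its variables are known, stop and return its cost. Otherwise query one of its unknown variables.

From every node, a leaf can be reached within two queries. Hence there are at most $3^d$ inner nodes at depth $2d$. Choose $d=O(\log n)$ with $m3^d\le4^d/2$.

*Long paths.* Let $\mathcal R_0$ contain the empty assignment. To obtain $\mathcal R_{j+1}$, take every $\rho\in\mathcal R_j$, every row, and every inner node at depth $2d$ of the corresponding tree, and extend $\rho$ by the answers leading to that node. Then $|\mathcal R_j|\le2^{-j}4^{dj}$, and each member fixes exactly $2dj$ variables. The members of $\mathcal R_j$ therefore have at most $2^{h-j}$ completions in total.

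Evaluate all completions of the members of $\mathcal R_v$ directly. If $z^\star$ is not among them, let $j<v$ be maximal such that $z^\star$ extends some $\rho\in\mathcal R_j$. For this $\rho$, all $m$ trees stop on $z^\star$ within $2d$ queries.

*Short paths.* Every $\rho\in\mathcal R_j$ with $j<v$ leaves at least $h-2dv\ge n/3$ variables free. Form $v$ disjoint groups of $B=\lfloor n^\delta/3\rfloor$ free variables. Fix an integer $k>\max(2,c/\delta)$. Each map $f:[v]\to[B]$ of Lemma 2 selects one variable from each group. Call the selected set $V_f$.

Suppose that all $m$ paths of $z^\star$ have length at most $2d$. The probability that one of them queries $k$ variables of $V_f$ is at most
$$m(2d)^k(2/B)^k<1.$$
So for some $f$, every path queries fewer than $k$ of them.

For all $j<v$, all $\rho\in\mathcal R_j$, all $f$, and all assignments $\eta$ to the free variables outside $V_f$, form the following function on $\{0,1\}^{V_f}$:
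$$\Psi(z)=\sum_{\text{rows}}\ \sum_{\text{leaves}}\big(U-\operatorname{cost}(\text{leaf})\big)\,\mathbf 1[z\text{ reaches the leaf}].$$
The inner sum is restricted to leaves of depth at most $2d$ whose path is consistent with $\eta$ and queries fewer than $k$ variables of $V_f$.

All coefficients lie between 0 and $2U$. Thus $mU-\Psi(z)$ is at least the cost of the order given by $\rho$, $\eta$, and $z$. If $z^\star$ was not evaluated directly, equality holds at $z^\star$ for a suitable choice of $\rho,f,\eta$. Together with the direct evaluations, maximizing all the functions $\Psi$ therefore yields the optimum of the frame.

Each indicator in $\Psi$ is a conjunction of $r<k$ literals. Up to an additive constant, it equals the sum of the $2^r-1$ clauses of length $r$ on the same variables that it implies. So maximizing $\Psi$ is a weighted Max-SAT instance of the required form.

The number of instances per frame is at most $\operatorname{poly}(n)\sum_j2^{h-j-v}$, and each is built in polynomial time. Multiplying by $n!/2^h$ proves the theorem. □

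**Corollary 1** *Fix $c$, and let $m\le n^c$.*

(1) *If the costs are integers of absolute value at most $n^c$, then WC1PP can be solved in time $O(n!/2^{n^{1-\delta}})$ for every fixed $\delta>0$.*

(2) *For some $\sigma=\sigma(c)>0$, optimization with arbitrary rational costs and separation over $P^+(M)$ can be solved in time $n!\,2^{-n^\sigma}\operatorname{poly}(L)$.*

*Proof* For (1), assume $\delta<1$ and apply Theorem 9 with $\delta/2$. Replace the weights by repeated clauses and use Theorem 1(1). The total time is $n!\,2^{-\delta_kv}\operatorname{poly}(n)$ with $v=\lfloor n^{1-\delta/2}\rfloor$.

For (2), clear denominators, apply Theorem 9 with $\delta=\frac12$, and use Theorem 1(2). Theorem 2 gives the claim for separation. □

## 6 Conclusions

Under (H), both oracles of [12] have optimal exponents, and no other exact separation method for $P^+(M)$ or $D^+(M)$ can lower them. In particular, the difference between $n!$ and $2^n$ is then a property of the two polyhedra. This supports the use of the dominant when costs are nonnegative. These are worst-case asymptotic statements, and we do not claim that the oracle of Sect. 5 is faster on submatrices of practical size.

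Two questions remain open. For polynomially many rows and polynomially bounded costs, a saving of $2^{n^{1-\delta}}$ over $n!$ is possible, while a saving of $2^{\varepsilon n\log n}$ for all polynomial bounds is excluded under (H). We do not know whether a saving of $2^{\varepsilon n}$ is possible there. We also do not know whether the dynamic program for the dominant can be improved by a superpolynomial factor.
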